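# Exact Learning of Tree Patterns Modulo Equations: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study query learning of tree patterns and their unions (forests) when trees are compared modulo a set of identities. Ordered trees, which obey no identities, are known to be learnable. Unordered trees, which obey commutativity, are known not to be. We determine the learnable cases among all finite equational theories, a class that includes every theory whose identities only rearrange symbols. Patterns are learnable if and only if every solvable equation has a most general unifier, and it suffices to check the finitely many equations $f(x_1,\dots,x_i)=g(y_1,\dots,y_j)$. When the condition holds, one algorithm learns all forests from equivalence and membership queries, in polynomial time given a test for matching. When it fails, a single pattern of size $n$ requires queries of total size $2^{\Omega(\sqrt n)}$, and forests are at least as hard to predict as DNF formulas, whatever hypotheses are used.

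## 1 INTRODUCTION

A mathematical expression rarely has just one tree. Sums can be reordered, products regrouped, and factors multiplied out. A pattern describing a set of expressions should match them however they are written. Each choice of identities therefore gives a matching semantics, and each semantics gives a learning problem.

We work in the exact learning model of [Angluin, 1988]. A learner must identify an unknown target by asking whether a hypothesis is correct, whether an instance belongs to the target, or whether a hypothesis is contained in the target.

With no identities, patterns are learnable by computing least general generalizations [Plotkin, 1970, Reynolds, 1970]. Membership queries extend this to forests [Arimura, Ishizaka, & Shinohara, 1997, Amoth, Cull, & Tadepalli, 1998]. Motivated by commutative operations, [Amoth, Cull, & Tadepalli, 1999] studied "onto" matching of unordered trees, which is matching modulo permutations of arguments. They proved that these patterns are not learnable from equivalence and subset queries, and they extended the result to forests in [Amoth, Cull, & Tadepalli, 2001]. They stressed that small changes of semantics change learnability. Their work leaves open what property of a semantics is responsible.

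Generalization modulo identities has since been studied extensively. There are algorithms for particular theories [Burghardt, 2005, Alpuente et al., 2014] and algebraic accounts of when a least generalization exists [Baader, 1991, Flaminio & Ugolini, 2025]; see [Cerna & Kutsia, 2023] for a survey. These results do not settle learnability, since a learner might use queries to choose among competing generalizations.

We show that it cannot do so efficiently. For every finite theory, learnability is equivalent to the existence of least general generalizations, and also to the existence of most general unifiers. Moreover, whenever any learner succeeds, one based on Plotkin's procedure succeeds. The criterion gives new results in both directions. For example, patterns are learnable modulo one distributive law but not modulo both.

## 2 DEFINITIONS

A *theory* $E$ is a set of identities between terms built from variables and a finite set $\Sigma$ of function symbols. The trees to be learned may also contain *free* symbols, which $E$ does not mention. These are infinitely many constants $A,B,C,\dots$ and one binary symbol $\langle\cdot,\cdot\rangle$, the *pair*. Longer tuples are nested pairs, and $\langle t\rangle$ means $t$. We write $s\approx t$, and call $s$ and $t$ *equal*, if the identities transform $s$ into $t$. The number of nodes of $t$ is $|t|$.

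**Matching:** A *pattern* is a term, an *instance* is a term without variables, and a *forest* is a finite set of patterns. A pattern $p$ *generalizes* $q$ if $p\theta\approx q$ for some substitution $\theta$. If $q$ is an instance, we also say that $p$ *matches* $q$. The set of instances matched by $p$ is $L(p)$. A forest $F$ represents the union $L(F)$ of these sets. A *least general generalization* (lgg) of $s$ and $t$ is a common generalization that is generalized by every other one. A *generic instance* $p^*$ of $p$ replaces the variables by distinct free constants not in $p$.

**Unification:** Let $Z$ list the variables of $p$ and $q$. A *unifier* of the equation $p=q$ is a substitution $\sigma$ on $Z$ with $p\sigma\approx q\sigma$. The equation is *solvable* if it has a unifier. We compare unifiers by comparing the terms $\langle Z\rangle\sigma$. A *most general unifier* (mgu) generalizes every unifier. A unifier is *maximal* if no unifier is strictly more general.

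**Lemma 1** *In every theory:*

*(a) Uniformly replacing free constants by terms preserves equality.*

*(b) If the new constants of $p^*$ do not occur in $g$, then $g$ matches $p^*$ iff $g$ generalizes $p$.*

*(c) If $\langle s,t\rangle\approx\langle s',t'\rangle$, then $s\approx s'$ and $t\approx t'$.*

Proof: For (a), make the replacement in every step of a derivation. For the nontrivial direction of (b), apply (a) to $g\theta\approx p^*$, turning the new constants back into variables.

For (c), consider triples of $\approx$-classes. Let the symbols of $\Sigma$ act coordinatewise, and let a variable or free constant $c$ denote $(c,c,c)$. Let the pair send two triples with first coordinates $s$ and $t$ to $(\langle s,t\rangle,s,t)$. This algebra satisfies $E$, and the first coordinate of the value of a term is its class. Equal pairs have the same value, so their components are equal. □

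**Definition 1** *A theory is* **finite** *if each term is equal to only finitely many terms. The* **size** *$\|t\|$ is then the largest number of nodes in a term equal to $t$.*

Suppose that in each identity every symbol and variable occurs equally often on both sides. Then the theory is finite and $\|t\|=|t|$. This covers commutativity, associativity, and every other law that rearranges symbols. The distributive laws also give finite theories. To see this, give each leaf the value 2, read products as multiplication, and read sums and pairs as addition. Equal terms have the same value and the same set of leaf labels, and the value bounds the number of leaves.

Adapting a measure of [Reynolds, 1970], let the *rank* of $t$ be $\|t\|$ minus its number of distinct variables. The rank is never negative.

**Lemma 2** *In a finite theory:*

*(a) Equal terms contain the same variables and the same free constants.*

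*(b) A variable or free constant is equal only to itself, and a term equal to a pair is a pair. Hence $\|\langle s,t\rangle\|=1+\|s\|+\|t\|$.*

*(c) If $p$ generalizes $q$, then $\|p\|\le\|q\|$. If $p$ is strictly more general, it has smaller rank.*

Proof: (a) Suppose that $s\approx t$ and some variable or free constant occurs only in $t$. Replacing it gives infinitely many terms equal to $s$.

(b) If $x\approx t$ and $t\ne x$, then $t$ properly contains $x$ by (a). Repeated substitution of $t$ for $x$ gives infinitely many terms equal to $x$. So both sides of every nontrivial identity begin with a symbol of $\Sigma$. No such identity applies at the root of a variable, a free constant, or a pair.

(c) Choose $p$ with $|p|=\|p\|$, and let $q\approx p\theta$. Summing over the variables $x$ of $p$,
$$\|q\|\ge|p\theta|\ge\|p\|+\sum_x(|x\theta|-1).$$
The rank of $q$ therefore exceeds that of $p$ by at least $\sum_x|x\theta|$ minus the number of variables of $p\theta$. This is positive unless the terms $x\theta$ are distinct variables, in which case $q$ generalizes $p$. □

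By (c), every unifier in a finite theory is generalized by a maximal one. A solvable equation with no mgu therefore has two incomparable maximal unifiers, and no unifier generalizes both.

**Queries:** An *equivalence query* (EQ) presents a forest. The answer is yes if it represents the target, and otherwise an instance on which the two disagree. A *membership query* (MQ) asks whether an instance is in the target. A *subset query* (SQ) asks whether a forest represents a subset of the target. Forests are allowed as hypotheses even when the target is one pattern.

Let $n$ be the total size of the target and $\ell$ the size of the largest counterexample so far. A class is *learnable* if some learner identifies every target while keeping the number and total size of its queries polynomial in $n$ and $\ell$. Running time is stated separately.

**Theorem 3** *For every finite theory the following are equivalent.*

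1. *Patterns are learnable from EQ, MQ and SQ.*
2. *Patterns are learnable from EQ alone, and forests are learnable from EQ and MQ.*
3. *Every two terms have an lgg.*
4. *Every solvable equation has an mgu.*
5. *For all $f,g\in\Sigma$, including $f=g$, the equation $f(x_1,\dots,x_i)=g(y_1,\dots,y_j)$ in distinct variables is unsolvable or has an mgu.*

*If these hold, the learners in (2) run in polynomial time given an oracle that decides whether a pattern matches an instance. If they fail, learning patterns requires queries of total size $2^{\Omega(\sqrt n)}$, and predicting forests with membership queries is at least as hard as predicting DNF formulas with membership queries.*

Section 3 proves the negative statements, including (1)⇒(4). The implication (4)⇒(5) is immediate. Section 4 proves (5)⇒(3)⇒(2), and (2)⇒(1) is immediate.

## 3 NEGATIVE RESULTS FOR THEORIES WITHOUT MOST GENERAL UNIFIERS

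### 3.1 EXAMPLE ILLUSTRATING THE PROOF FOR COMMUTATIVITY

Let $+$ be commutative. The equation $x+y=A+B$ has two unifiers, which send $(x,y)$ to $(A,B)$ and to $(B,A)$. Consider the eight patterns
$$\langle\,\langle x,y\rangle,\ \langle R_1,R_2,R_3\rangle\,\rangle,\qquad\text{each }R_j\text{ being }x+y\text{ or }A+B.$$
Either unifier makes all eight patterns equal. This gives two instances that they all match. Any other instance, such as
$$\langle\,\langle C,D\rangle,\ \langle C+D,\ A+B,\ C+D\rangle\,\rangle,$$
is matched by at most one of them.

A single pattern matching both common instances also matches a third instance, which the teacher can return as a negative counterexample. The learner is then reduced to guessing. A forest could instead list the two common instances. To prevent this we use $k$ independent copies of the equation, so that the list would need $2^k$ entries.

### 3.2 NON-LEARNABILITY OF PATTERNS

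The next theorem holds for every theory, finite or not. Its hypothesis says that unification is not *filtering* in the sense of [Ghilardi & Sacchetti, 2004]. As in [Angluin, 1988] and [Amoth, Cull, & Tadepalli, 1999], the adversary uses targets that all have the same pairwise intersection.

**Theorem 4** *Suppose that an equation $p=q$ has unifiers $\sigma_0,\sigma_1$ and that no unifier generalizes both. For all $k,r\ge1$ there are $2^r$ patterns, each with $O(kr)$ nodes, with the following property. Any learner using EQ, MQ and SQ, with fewer than $2^k$ patterns in each EQ, needs at least $2^r-1$ queries to identify one of them in the worst case.*

Proof: Replace $\sigma_0,\sigma_1$ by generic instances, using constants that occur in none of $p,q,\sigma_0,\sigma_1$. The hypothesis still holds. Indeed, suppose that a unifier generalized both generic instances. Turning the new constants in it into new variables gives a unifier that still does so. By Lemma 1(b), that unifier generalizes the original two.

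Let $Z_1,\dots,Z_k$ be disjoint copies of the variable list $Z$. Write $p_i,q_i$ for the copies of $p,q$ over $Z_i$, and put
$$R_0=\langle p_1,\dots,p_k\rangle,\qquad R_1=\langle q_1,\dots,q_k\rangle.$$
For $w\in\{0,1\}^r$ define the target
$$H_w=\big\langle\ \langle\langle Z_1\rangle,\dots,\langle Z_k\rangle\rangle,\ \ \langle R_{w_1},\dots,R_{w_r}\rangle\ \big\rangle.$$
If $\theta$ unifies $R_0$ and $R_1$, then $H_w\theta$ is independent of $w$ up to equality. Let $K$ be the set of instances equal to such a term $H_w\theta$. For $v\in\{0,1\}^k$, let $e_v\in K$ be the instance obtained by applying $\sigma_{v_i}$ to each $Z_i$.

*Claim 1: $L(H_w)\cap L(H_{w'})=K$ whenever $w\ne w'$.*

Every target contains $K$. Conversely, let $H_w\theta\approx H_{w'}\theta'$. By Lemma 1(c), the first components show that $\theta$ and $\theta'$ give each variable equal values. A position at which $w$ and $w'$ differ then gives $R_0\theta\approx R_1\theta$.

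*Claim 2: If $g$ matches $e_v$ and $e_{v'}$ with $v\neq v'$, then $g^*\notin K$.* Here the new constants of $g^*$ are chosen outside $p$ and $q$.

Suppose that $g^*\approx H_w\theta$ and $R_0\theta\approx R_1\theta$. Turning the new constants back into variables gives a substitution $\delta$ with $g\approx H_w\delta$ and $R_0\delta\approx R_1\delta$. Choose $i$ with $v_i\ne v'_i$. By Lemma 1(c), the restriction of $\delta$ to $Z_i$ unifies $p_i$ and $q_i$. Since $g$ matches both instances, the same lemma shows that this restriction generalizes both $\sigma_0$ and $\sigma_1$. This is a contradiction.

The adversary answers every MQ and SQ as if the target were $K$. Given an EQ, it returns some $e_v$ that the hypothesis misses, if there is one. Otherwise one of the fewer than $2^k$ hypothesis patterns, say $g$, matches two of the $e_v$. The adversary then returns $g^*$ as a negative counterexample.

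An answer of yes, or a positive counterexample, is correct for all targets. Every other answer is correct for each target that omits one particular instance outside $K$. By Claim 1, each answer therefore excludes at most one target. The targets represent different sets, since Claim 2 applied to $H_w$ shows that $L(H_w)\ne K$. After fewer than $2^r-1$ queries, two of them remain possible. □

Taking $k=1$ gives a bound of $2^{\Omega(n)}$ queries when hypotheses must be single patterns. The proof also applies to the unordered trees of [Amoth, Cull, & Tadepalli, 1999], with $A(B(x)\,C(y))$ serving as the pair.

**Corollary 5** *If a finite theory has a solvable equation with no mgu, then its patterns are not learnable from EQ, MQ and SQ. Queries of total size $2^{\Omega(\sqrt n)}$ are necessary.*

Proof: Apply Theorem 4 to two incomparable maximal unifiers, with $r=k$. By Lemma 2(b), the targets and the $e_v$ have size $O(k^2)$. A negative counterexample has size $\|g^*\|=\|g\|\le\|e_v\|$ by Lemma 2(c). Thus $n$ and $\ell$ stay $O(k^2)$ until the learner has made $2^k-1$ queries or presented $2^k$ patterns. □

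The following condition is often easier to check.

**Corollary 6** *Suppose that both sides of each identity contain the same variables. If a pattern matches an instance by two unequal substitutions, then the conclusion of Theorem 4 holds.*

Proof: In such a theory, equal terms contain the same variables. If $e$ is an instance, a unifier of $p=e$ therefore has no variables in its values. It cannot generalize two unequal unifiers. □

### 3.3 HARDNESS FOR ARBITRARY HYPOTHESES

We now remove the restriction that hypotheses be forests. A *predictor* receives an error bound $\epsilon$, bounds on the target and instance sizes, and labeled examples from an unknown distribution. It may ask membership queries. It must then label a new random instance with error probability at most $\epsilon$, all in polynomial time [Angluin & Kharitonov, 1995]. A polynomial-time learner using EQ and MQ, with any hypotheses that can be evaluated in polynomial time, yields a predictor [Angluin, 1988].

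We will use two unifiers as truth values. The equation may have infinitely many other unifiers, which the learner could exploit. The next lemma covers the unwanted ones with finitely many patterns, so that the target can accept them all.

Fix a finite theory and an equation $p=q$ with incomparable maximal unifiers $\delta_0,\delta_1$. Put $d_b=\langle Z\rangle\delta_b$, and let $\Gamma$ be the set of free constants in $p$ and $q$. All free constants of $d_b$ lie in $\Gamma$. Otherwise, replacing one by a new variable would give a unifier that is strictly more general, by Lemma 2(a). Choose generic instances $d_0^*,d_1^*$ with new constants outside $\Gamma$.

**Lemma 7** *There are a forest $O$ and a number $N$ such that:*

*(a) $L(O)$ contains neither $d_0^*$ nor $d_1^*$.*

*(b) $L(O)$ contains every instance with more than $N$ nodes.*

*(c) If $\alpha$ is a unifier and $\langle Z\rangle\alpha$ is an instance outside $L(O)$, then exactly one of $d_0,d_1$ matches it.*

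Proof: Let $N=\max(\|d_0^*\|,\|d_1^*\|)$, and let $a$ be the largest arity of a symbol. Let $O$ consist of the patterns that have at most $N+a$ nodes, use no free constant outside $\Gamma$, and match neither $d_0^*$ nor $d_1^*$. There are finitely many up to renaming of variables, and (a) holds.

For (b), start with a variable and copy in the internal nodes of the instance from the top down, using new variables as leaves. Each step adds at most $a$ nodes. Stop when the pattern first has more than $N$ nodes. By Lemma 2(c) it matches neither $d_b^*$, so it belongs to $O$.

For (c), form $u$ from $\langle Z\rangle\alpha$ by replacing each free constant outside $\Gamma$ with its own variable. By Lemma 1(a), $u$ describes a unifier. By (b), it has at most $N$ nodes. It is not in $O$, so it matches some $d_b^*$ and hence generalizes $d_b$. By maximality, $d_b$ generalizes $u$ and matches $\langle Z\rangle\alpha$.

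Finally, $\langle Z\rangle\alpha$ is a generic instance of $u$. If $d_{1-b}$ also matched it, then $d_{1-b}$ would generalize $u$ and hence $d_b$, which is impossible. □

**Theorem 8** *Suppose that a finite theory has a solvable equation with no mgu. If its forests are predictable with membership queries, then so are DNF formulas. The reduction uses only forests whose matching problem is solvable in polynomial time.*

Proof: Use the construction of Theorem 4 with $\langle Z\rangle\sigma_b=d_b^*$. In an instance of the form $\langle\langle t_1,\dots,t_k\rangle,t\rangle$, call $t_1,\dots,t_k$ the *blocks*. Given a DNF formula $\varphi$ on $k$ variables and $w\in\{0,1\}^r$, let the forest $F_{\varphi,w}$ contain two kinds of patterns.

1. For each $i$ and each $o\in O$, it contains $\langle\langle y_1,\dots,y_{i-1},o,y_{i+1},\dots,y_k\rangle,y\rangle$, where the $y$'s are new variables.
2. For each satisfiable conjunction $T$ of $\varphi$, it contains a specialization of $H_w$. Whenever $T$ requires variable $i$ to have value $b$, a copy of $\delta_b$ with its own new variables is applied to $Z_i$.

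The forest has size polynomial in $k$, $r$ and $|\varphi|$.

Consider an instance in $K$ with no block in $L(O)$. By Lemma 7(c), its $i$th block is matched by $d_{v_i}$ for exactly one bit $v_i$. By Lemma 1(c), the pattern for $T$ matches the instance iff $v$ satisfies $T$. So the label of the instance is $\varphi(v)$. In particular, $e_v$ has label $\varphi(v)$.

To predict $\varphi$, run the forest predictor, translating each example and the final challenge by $v\mapsto e_v$. Write $e_v$ in a form that does not depend on $w$. Answer a membership query $e$ by the first applicable rule.

- If $e$ does not have the form $\langle\langle t_1,\dots,t_k\rangle,t\rangle$, answer no.
- If a block is in $L(O)$, answer yes.
- If $e\in K$, find its vector $v$ and ask for $\varphi(v)$.
- Otherwise answer no.

These tests take polynomial time. By Lemma 2(b), tuples can be recognized syntactically. A block with more than $N$ nodes is in $L(O)$. Up to renaming constants outside $\Gamma$, there are finitely many smaller blocks. Each gives values of $p$ and $q$ that are equal to only finitely many terms. All remaining tests, on the blocks and on the $kr$ entries of the second component, can therefore be read from a fixed finite table. The same procedure, with entries compared as $w$ prescribes, decides membership in $F_{\varphi,w}$.

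The first three rules are correct for every $w$. The last rule is wrong only if $e\in L(H_w)\setminus K$, which holds for at most one $w$ by Claim 1. The simulation never uses $w$. If it makes at most $Q$ queries, then for uniformly random $w$ it agrees with a true run on $F_{\varphi,w}$ except with probability $Q/2^r$. Its prediction error is thus at most $\epsilon+Q/2^r$.

Let $r$ be the sum of $k$, the given bound on $|\varphi|$, $\lceil1/\epsilon\rceil$, and a sufficiently large constant. Then $Q$ is polynomial in $r$, and the error is at most $2\epsilon$. □

If there are one-way functions secure against polynomial-size circuits, then DNF formulas are predictable with membership queries only if they are predictable without them [Angluin & Kharitonov, 1995]. If local pseudorandom generators exist for every polynomial stretch, then DNF formulas are not predictable without queries [Daniely & Vardi, 2021]. These two results are also combined in [Attias et al., 2025]. Under both assumptions, the forests of Theorem 8 have no predictor.

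## 4 BOTTOM-UP ALGORITHM FOR THE REMAINING THEORIES

Throughout this section the theory is finite.

### 4.1 ALGORITHM DESCRIPTION

**Generalization Algorithm:** Figure 1 is Plotkin's procedure with one change. It may rewrite its arguments in order to give them the same root symbol. Constants count as symbols with no arguments. The procedure takes any available choice and never backtracks.

```
function gen(s, t):
    if s ≈ f(s_1,...,s_i) and t ≈ f(t_1,...,t_i) for some symbol f
        choose any such f and any such arguments
        return f(gen(s_1,t_1), ..., gen(s_i,t_i))
    else
        return the variable z[s,t]
            % one variable for each pair of ≈-classes
```

Figure 1: Generalization Modulo a Theory

For example, let $s\mid t$ place two pictures side by side and let $s/t$ stack them. These operations obey the *interchange law*
$$(x\mid y)/(x'\mid y')=(x/x')\mid(y/y').$$
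The instances $(A\mid B)/(A\mid C)$ and $(D/D)\mid B$ have different roots. The procedure rewrites the first as $(A/A)\mid(B/C)$ and returns $(x/x)\mid y$.

**Forest Algorithm:** Figure 2 merges each counterexample into a hypothesis pattern when a membership query permits it. This outer loop follows the algorithms for ordered forests in [Arimura, Ishizaka, & Shinohara, 1997] and [Amoth, Cull, & Tadepalli, 1998]. The restart is taken from the latter.

```
function learn-forest():
    h = empty list
    while EQ(h) gives counterexample e
        if not MQ(e)
            h = empty list                % restart
        else if MQ(lgg(g,e)*) for some g in h
            replace one such g by lgg(g,e)
        else
            append e to h
    return h
    % each generic instance uses constants that appeared
    % in no earlier query or counterexample
```

Figure 2: Main Algorithm

### 4.2 ANALYSIS OF ALGORITHM

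If $s\approx f(s_1,\dots,s_i)$, then $\|s\|\ge1+\sum_j\|s_j\|$. So *gen* terminates after at most $\|s\|$ calls. The main task is to show that its choices do not matter.

The equations in condition (5) are those used to characterize syntactic theories in [Kirchner & Klay, 1990]. The passage from pairs of symbols to all terms resembles the passage from generators to all least common multiples in a monoid [Dehornoy et al., 2015].

**Lemma 9** *If condition (5) of Theorem 3 holds, every run of gen$(s,t)$ returns an lgg of $s$ and $t$.*

Proof: We first prove by induction on $N$ that, when $\|s\|\le N$, the class of the output depends only on the classes of $s$ and $t$. The case $N=0$ is empty.

Assume the statement for $N$, and write $s\wedge t$ for the output. For substitutions, let $\alpha\wedge\beta$ send $x$ to $x\alpha\wedge x\beta$. Then
$$u\alpha\wedge u\beta\ \approx\ u(\alpha\wedge\beta)\qquad\text{whenever }\|u\alpha\|\le N.\tag{$*$}$$
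This follows by induction on $u$. For a variable it is the definition. For $u=f(u_1,\dots,u_i)$, one possible run chooses $f$ with arguments $u_j\alpha$ and $u_j\beta$, and all runs agree.

Now let $\|s\|=N+1$. If no common root symbol is available, all runs return the same variable. Otherwise consider two choices, using bars for lists of arguments:
$$s\approx f(\bar s)\approx g(\bar s'),\qquad t\approx f(\bar t)\approx g(\bar t').$$
The equation $f(\bar x)=g(\bar y)$ is solvable, and it has an mgu $\delta$. For $f,g\in\Sigma$ this is condition (5). If either symbol is free, then $f=g$ by Lemma 2(b), and identifying $\bar x$ with $\bar y$ is an mgu by Lemma 1(c).

Both $(\bar s,\bar s')$ and $(\bar t,\bar t')$ are unifiers. So there are $\alpha,\beta$ with
$$\bar s\approx\bar x\delta\alpha,\quad \bar s'\approx\bar y\delta\alpha,\qquad \bar t\approx\bar x\delta\beta,\quad \bar t'\approx\bar y\delta\beta.$$
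Every term in $\bar s$ and $\bar s'$ has size at most $N$. Applying $(*)$ to each argument gives
$$f(\bar s\wedge\bar t)\ \approx\ f(\bar x\delta)(\alpha\wedge\beta)\ \approx\ g(\bar y\delta)(\alpha\wedge\beta)\ \approx\ g(\bar s'\wedge\bar t').$$
The two choices give equal outputs. This completes the induction, and $(*)$ now holds for all terms.

Replacing each variable $z[s',t']$ by $s'$ turns the output into a term equal to $s$, by induction on the run. Replacing it by $t'$ gives a term equal to $t$. So $s\wedge t$ generalizes both. If $u\alpha\approx s$ and $u\beta\approx t$, then $(*)$ shows that $u$ generalizes $s\wedge t$. □

**Lemma 10** *Given an oracle for matching, gen$(s,t)$ can be run in time polynomial in $\|s\|+\|t\|$.*

Proof: Treat the variables of $s$ and $t$ as new constants. Equality of instances is a special case of matching, so the oracle tells us which variables $z[\cdot,\cdot]$ coincide.

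To write $s$ as $f(\bar s)$, first test whether $f(\bar x)$ matches $s$. If it does, repeatedly replace a variable by a symbol applied to new variables, choosing the symbol so that the pattern still matches. Some choice always works. By Lemma 2(a), only $\Sigma$, the pair, and the free constants of $s$ need to be tried. By Lemma 2(c), no variables remain after at most $\|s\|$ steps. The same method applies to $t$ and to the arguments of the recursive calls. □

**Theorem 11** *If every two terms have an lgg, then patterns are learnable from $\ell+2$ equivalence queries. Forests of $m$ patterns are learnable from $O(mn\ell)$ equivalence queries and $O(mn^2\ell)$ membership queries.*

Proof: For one pattern, begin with the empty forest and then present the lgg of the counterexamples received. The target generalizes each such hypothesis, so all counterexamples are positive. The first has rank at most $\ell$. Each later one lowers the rank of the hypothesis, by Lemma 2(c).

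For forests, use Figure 2. Let $S(g)$ be the set of target patterns that generalize $g$, and call $g$ *sound* if $S(g)$ is nonempty. A generic instance of a sound pattern is always accepted by MQ. Call the acceptance of a generic instance of an unsound pattern an *accident*. By Lemma 1(b), an accident requires one of the new constants to occur in the target. No constant is new twice, so there are at most $n$ accidents.

An appended counterexample is sound, so an entry of $h$ can become unsound only by an accident. A negative counterexample requires an unsound entry. There are therefore at most $n$ restarts.

Between restarts, the sets $S(g)$ for $g$ in $h$ are pairwise disjoint. Replacing $g$ by a generalization can only shrink $S(g)$. When $e$ is appended, $S(e)$ meets no $S(g)$, since otherwise the lgg of $g$ and $e$ would have been sound and accepted. Hence $h$ has at most $m$ sound entries at any time.

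It follows that at most $m(n+1)+n$ entries are ever created. Each begins with rank at most $\ell$. Each replacement is strictly more general, because it matches the counterexample and the old entry does not. So each entry is replaced at most $\ell$ times, which gives the bound on equivalence queries.

The list has at most $m+n$ entries, so each equivalence query is followed by $O(n)$ membership queries. Every pattern used generalizes a counterexample and so has size at most $\ell$. □

Lemma 9 proves (5)⇒(3), Theorem 11 proves (3)⇒(2), and Lemma 10 gives the running time. With Corollary 5 and Theorem 8, this completes the proof of Theorem 3.

Condition (5) can often be verified directly.

**Corollary 12** *Let $\Sigma=\{f,g\}$, and let a finite theory consist of one identity $f(\bar u)=g(\bar v)$ with $f\neq g$. Suppose that each $u_i$ is a variable or $g$ applied to variables, and each $v_j$ is a variable or $f$ applied to variables. Then forests are learnable from EQ and MQ.*

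Proof: Define a partial map $D$ that extracts the arguments of $f$. Put $D(f(\bar t))=\bar t$. To compute $D(g(\bar t))$, bind the variables of $\bar v$ as follows. If $v_j$ is a variable, bind it to $t_j$. Otherwise bind the arguments of $v_j$ to $D(t_j)$. If these values are all defined, and repeated variables receive equal values, call the resulting substitution $\theta$ and return $\bar u\theta$. In all other cases $D$ is undefined.

Induction on $t$ shows that $t\approx f(D(t))$ whenever $D(t)$ is defined. Also, one application of the identity changes neither whether $D$ is defined nor the classes of its values. At the root this holds because both $f(\bar u\theta)$ and $g(\bar v\theta)$ are sent to $\bar u\theta$. Below the root it follows by induction on the depth of the application.

Consequently $f(\bar s)\approx f(\bar t)$ implies $\bar s\approx\bar t$, and the same holds for $g$ by symmetry. Also, $f(\bar s)\approx g(\bar t)$ implies $\bar s\approx\bar u\theta$ and $\bar t\approx\bar v\theta$ for some $\theta$. So $(\bar u,\bar v)$ is an mgu of $f(\bar x)=g(\bar y)$, and condition (5) holds. □

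The corollary covers the interchange law, two commuting unary symbols, and one-sided distributivity. Unification for the last of these was studied in [Tidén & Arnborg, 1987].

For the first two laws, no variable is repeated within a side, so $D$ and its counterpart for $g$ take polynomial time. A pattern can then be matched by decomposing the instance from the top down, and the values of repeated variables can be compared in the same way. For these two laws the learner runs in polynomial time without an oracle.

## 5 DISCUSSION/SUMMARY

Figure 3 applies the results to some familiar laws. Y means that forests are learnable from EQ and MQ. N means that even single patterns are not learnable from EQ, MQ and SQ, and that Theorem 8 applies.

| Identities | learn? | justification |
|---|---|---|
| none (ordered trees) | Y | previously known |
| $f(g(x))=g(f(x))$ | Y | Corollary 12 |
| interchange of two operations | Y | Corollary 12 |
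| $x(y+z)=xy+xz$ | Y | Corollary 12 |
| commutativity | N | Section 3.1; known for unordered trees |
| associativity | N | $A(BC)\approx(AB)C$ |
| interchange of an operation with itself | N | $(AB)(CD)\approx(AC)(BD)$ |
| both distributive laws | N | $(A+B)C+(A+B)D\approx A(C+D)+B(C+D)$ |

Figure 3: Learnability Modulo Identities

In each of the last three rows, the pattern $xy$ or $x+y$ matches one instance in two ways. The two values of $x$ contain different constants, so they are unequal by Lemma 2(a). As in Corollary 6, the resulting equation has no mgu. That corollary also gives the query bound of Theorem 4 for some theories that are not finite, such as an associative, commutative and idempotent operation.

The hardness of unordered trees is thus one case of a general phenomenon. In a finite theory, any equation with two incomparable maximal unifiers makes patterns hard to learn. When there is no such equation, the classical method for ordered trees works with only the change shown in Figure 1.

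**Future Work:** The lower bound holds for arbitrary theories, but the converse is proved only for finite ones. We also do not know whether the matching oracle can always be removed in the learnable cases. Finally, the "into" semantics of [Amoth, Cull, & Tadepalli, 1999] lets an instance have extra children, so it is not symmetric and is not covered here. It would be interesting to find a corresponding criterion for rules that may be applied in only one direction.

## References

[Alpuente et al., 2014] Alpuente, M.; Escobar, S.; Espert, J.; and Meseguer, J. 2014. A modular order-sorted equational generalization algorithm. *Information and Computation* 235:98–136.

[Amoth, Cull, & Tadepalli, 1998] Amoth, T. R.; Cull, P.; and Tadepalli, P. 1998. Exact learning of tree patterns from queries and counterexamples. In *Proceedings of COLT*, 175–186.

[Amoth, Cull, & Tadepalli, 1999] Amoth, T. R.; Cull, P.; and Tadepalli, P. 1999. Exact learning of unordered tree patterns from queries. In *Proceedings of COLT*, 323–332.

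[Amoth, Cull, & Tadepalli, 2001] Amoth, T. R.; Cull, P.; and Tadepalli, P. 2001. On exact learning of unordered tree patterns. *Machine Learning* 44(3):211–243.

[Angluin, 1988] Angluin, D. 1988. Queries and concept learning. *Machine Learning* 2(4):319–342.

[Angluin & Kharitonov, 1995] Angluin, D., and Kharitonov, M. 1995. When won't membership queries help? *Journal of Computer and System Sciences* 50(2):336–355.

[Arimura, Ishizaka, & Shinohara, 1997] Arimura, H.; Ishizaka, H.; and Shinohara, T. 1997. Learning unions of tree patterns using queries. *Theoretical Computer Science* 185(1):47–62.

[Attias et al., 2025] Attias, I.; Reyzin, L.; Srebro, N.; and Vardi, G. 2025. On the hardness of learning regular expressions. arXiv:2510.04834.

[Baader, 1991] Baader, F. 1991. Unification, weak unification, upper bound, lower bound, and generalization problems. In *Proceedings of RTA*, 86–97.

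[Burghardt, 2005] Burghardt, J. 2005. E-generalization using grammars. *Artificial Intelligence* 165(1):1–35.

[Cerna & Kutsia, 2023] Cerna, D. M., and Kutsia, T. 2023. Anti-unification and generalization: A survey. arXiv:2302.00277.

[Daniely & Vardi, 2021] Daniely, A., and Vardi, G. 2021. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*.

[Dehornoy et al., 2015] Dehornoy, P.; Digne, F.; Godelle, E.; Krammer, D.; and Michel, J. 2015. *Foundations of Garside Theory*. European Mathematical Society.

[Flaminio & Ugolini, 2025] Flaminio, T., and Ugolini, S. 2025. Generalization of terms via universal algebra. arXiv:2502.18259.

[Ghilardi & Sacchetti, 2004] Ghilardi, S., and Sacchetti, L. 2004. Filtering unification and most general unifiers in modal logic. *Journal of Symbolic Logic* 69(3):879–906.

[Kirchner & Klay, 1990] Kirchner, C., and Klay, F. 1990. Syntactic theories and unification. In *Proceedings of LICS*, 270–277.

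[Plotkin, 1970] Plotkin, G. D. 1970. A note on inductive generalization. *Machine Intelligence* 5:153–163.

[Reynolds, 1970] Reynolds, J. C. 1970. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence* 5:135–151.

[Tidén & Arnborg, 1987] Tidén, E., and Arnborg, S. 1987. Unification problems with one-sided distributivity. *Journal of Symbolic Computation* 3:183–202.
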